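# ON THE SIMPLEX METHOD FOR A LINEAR FRACTION WHOSE DENOMINATOR CHANGES SIGN

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper concerns the paths which the simplex method for a linear fraction can follow when nothing is assumed about the sign of the denominator.

The notation is as follows:

- $P$: a polytope of dimension $n\ge1$ with $m+n$ facets;
- $c,\ d$: affine functions on $P$, the numerator and the denominator;
- $p(x)=(d(x),c(x))$: a point of the plane;
- $\varphi(y,x)=c(y)d(x)-d(y)c(x)$.

A *pivot* $u\to v$ is a move from a vertex of $P$ to an adjacent vertex. It is *improving* if $\varphi(v,u)>0$, *admissible* if $\varphi(v,u)\ge0$, and a *tie* if $\varphi(v,u)=0$. The set on which the fraction is $0/0$ will be called the *axis*.

Nabeya [11] maximizes $CX/DX$ subject to $AX\le B$, $X\ge0$ and $DX\ge0$. He imposes the last condition because a maximum across a pole has no meaning. His simplex criterion, formula (7) of [11], contains no division, however. It says that $\varphi(v,u)>0$, that is, that $p(x)$ turns counterclockwise along the edge, and this makes sense whatever the sign of $DX$. We therefore ask:

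**Problem:** If the condition $DX\ge0$ is dropped, which vertices can the simplex method reach, and how many pivots does it need?

For $P$ we take the set $AX\le B$, $X\ge0$ if it is bounded. Otherwise we take a cross-section of the cone $AX-Bz\le0$, $X\ge0$, $z\ge0$, so that the extreme directions also count as vertices. Two cases arise.

Case (1): *The origin is not an interior point of $p(P)$.* A rotation of the plane leaves $\varphi$ unchanged and makes $d\ge0$ on $P$. Improving pivots then increase a polar angle confined to $[-\pi/2,\pi/2]$, so the method terminates. This is the situation of Nabeya and of Martos [10].

Case (2): *The origin is an interior point of $p(P)$.* The substitution of Charnes and Cooper [4] handles the parts $d>0$ and $d<0$ separately. I know of no earlier study of the simplex method on the whole of $P$.

In Case (2) the order among the vertices disappears completely.

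**Theorem 1:** In Case (2), every improving pivot lies on a cycle of improving pivots, without repeated vertices, along which $p(x)$ goes exactly once round the origin. Hence every vertex can be reached from every other by admissible pivots.

Let $\Delta(n,N)$ be the least number with the following property. On any polytope of dimension at most $n$ with at most $N$ facets, and for any linear function which is constant on no edge, each vertex is joined to the maximizing vertex by an increasing path of at most $\Delta(n,N)$ edges. The argument of Kalai and Kleitman [7], in the monotone form given in [13, Theorem 3.10], yields
$$\Delta(n,N)\le N^{2+\log_2 n}.$$

This bound concerns only paths to the optimal vertex. Our main result gives a bound of the same kind in Case (2) for paths to an arbitrary vertex.

**Theorem 2:**

1) In Case (2), every vertex can be reached from every other by at most
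$$2mn\,\Delta(n,m+n)\ \le\ 2mn\,(m+n)^{2+\log_2 n}$$
admissible pivots. If there are no ties, these pivots are improving.

2) For $n\ge2$ and $N>n$ there is an instance of Case (2) without ties, of dimension at most $n$ and with at most $N$ facets, in which some pair of vertices needs at least $\Delta(n-1,N-1)$ pivots.

Thus the number of pivots needed in Case (2) has a polynomial bound if and only if $\Delta$ has one.

The two cases are instances of a single optimality criterion. Let $\varphi$ now be any function on $P\times P$ which is affine in each argument and satisfies $\varphi(x,y)=-\varphi(y,x)$, as in the utility theory of Fishburn [5]. Pivots are classified as before. A point $y\in P$ is called *optimal* if $\varphi(y,x)\ge0$ for all $x\in P$.

**Theorem 3:** For every polytope $P$ and every such $\varphi$ the following hold.

1) If $H$ is a non-empty set of vertices and no improving pivot leads out of $H$, then the convex hull of $H$ contains an optimal point.

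2) Let $E$ be the smallest face containing a given optimal point. Every vertex of $E$ can be reached from every vertex of $P$ by admissible pivots, and every improving pivot within $E$ lies on a cycle of improving pivots.

In particular, the directed graph of admissible pivots has exactly one strongly connected component which no arc leaves.

When $H$ is a single vertex, part 1) is the usual simplex criterion. The closest earlier results that I know for larger sets are those of Biggar and Shames [1], [2] on two-person zero-sum games. They prove that the terminal component is unique, and that it contains the support of an equilibrium as a strongly connected subgraph. In our terms their polytope is a simplex or a product of two simplices. Theorem 3 needs no assumption on the polytope.

Theorem 2 bounds shortest paths, not the paths of a prescribed pivot rule. I have not obtained a corresponding bound for the general $\varphi$ of Theorem 3.

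## Simplex Criterion without the Sign Condition

In this section and the next, $\varphi$ comes from a fraction. We place $P$ in a hyperplane of $\mathbb R^{n+1}$ not containing $0$, write $K$ for the cone over $P$, and extend $c$ and $d$ to linear forms. Case (2) means that $p(K)=\mathbb R^2$. A linear map carries interior onto interior, so in this case some interior point of $K$ satisfies $p(x)=0$.

Faces which avoid the axis are dealt with by the substitution of [4] and [11].

**Lemma 1:** Let $E$ be a face which does not meet the axis. There are a polytope projectively equivalent to $E$ and a linear function on it such that the improving pivots in $E$ are exactly those which increase this function. The function increases with the polar angle of $p(x)$.

*Proof.* Since $0\notin p(E)$, we can choose $\alpha,\beta$ with $\alpha^2+\beta^2=1$ such that $g=\alpha d+\beta c$ is positive on $E$. Put $f=\alpha c-\beta d$. Then
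$$\varphi(v,u)=g(u)g(v)\left(\frac{f(v)}{g(v)}-\frac{f(u)}{g(u)}\right).$$
Take the image of $E$ under $x\mapsto x/g(x)$, with the function $f$. ∎

*Proof of Theorem 1.* Let $u\to v$ be improving. As $n\ge2$, there is a linear form $h\ge0$ on $K$ which vanishes on $P$ exactly along the edge $uv$. Let $K'\subset\mathbb R^3$ be the image of $K$ under $(d,c,h)$.

The vectors $p(u)$ and $p(v)$ are linearly independent. Hence no point of $P$ is mapped to $0$, and $K'$ is a pointed three-dimensional cone with a facet spanned by the images of $u$ and $v$. The image of an interior point of $K$ with $p(x)=0$ shows that $(0,0,1)$ is interior to $K'$. Projection along this vector therefore maps the boundary of $K'$ one-to-one onto the plane.

Number the extreme rays of $K'$ counterclockwise as $R_0,R_1,\dots,R_k=R_0$, with $u$ over $R_0$ and $v$ over $R_1$. The points of $P$ lying over the facet spanned by $R_i$ and $R_{i+1}$ form a face $E_i$ which avoids the axis. On $E_i$ the polar angle is greatest exactly over $R_{i+1}$. By Lemma 1, improving pivots in $E_i$ lead from any of its vertices to a vertex over $R_{i+1}$.

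Starting from $v$, we apply this to $E_1,\dots,E_{k-1}$ in turn. We arrive over $R_0$, and the only point of $P$ over $R_0$ is $u$. Together with $u\to v$ this gives a cycle. The angle increases strictly along it and by $2\pi$ in all, so no vertex is repeated.

Thus every edge can be crossed in either direction, directly or by a detour of admissible pivots. Since the graph of $P$ is connected, the last assertion follows. ∎

## Reduction to Paths of Linear Programming

In this section we prove Theorem 2. Write
$$K=\{w:\ a_i(w)\ge0,\ i=1,\dots,m+n\},\qquad \Delta=\Delta(n,m+n).$$
Until the contrary is stated, we assume Case (2) and the condition

(G) any $n+1$ of the forms $a_1,\dots,a_{m+n},c,d$ are linearly independent.

Then $P$ is simple, and we have the following facts.

a) A vector $w\neq0$ with $p(w)=0$ annuls at most $n-2$ of the $a_i$.

b) There are no ties. Indeed, an edge lies in $n-1$ hyperplanes $a_i=0$, so $c$ and $d$ are independent on its span.

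c) A face which meets the axis is itself in Case (2). Indeed, let $w$ be a point of the face on the axis. The forms $c$, $d$ and the $a_i$ vanishing at $w$ are independent. We can therefore move $w$ within the cone over the face so that $p$ takes any small value.

d) A face of dimension $k\ge2$ has at most $m+k$ facets and satisfies (G) in its own linear span.

The decisive step is to reach a facet which meets the axis. We do this by solving linear programs on facets which avoid it. Progress is measured by the order in which a line inside the axis crosses the hyperplanes $a_i=0$, as in the line shellings of Bruggesser and Mani [3].

**Lemma 2:** Let $n\ge3$. From any vertex, at most $m\Delta$ improving pivots lead to a vertex of a facet which meets the axis.

*Proof.* The kernel of $p$ in $\mathbb R^{n+1}$ has dimension $n-1\ge2$. Choose in it a vector $x$ with all $a_i(x)>0$, and a vector $y$ independent of $x$. Put
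$$r_i=\frac{a_i(y)}{a_i(x)},\qquad w_j=y-r_jx .$$
Then
$$w_j\ne0,\qquad p(w_j)=0,\qquad a_i(w_j)=(r_i-r_j)\,a_i(x). \tag{1}$$

For a vertex $u$ let $I(u)$ be the set of the $n$ indices with $a_i(u)=0$. At the current vertex $u$, choose $j\in I(u)$ with the least $r_j$, and let $E_j$ be the corresponding facet. If $E_j$ meets the axis, we stop. Otherwise, by Lemma 1 and b), at most $\Delta$ improving pivots in $E_j$ lead to a vertex $t$ from which no pivot in $E_j$ is improving.

We claim that $r_i<r_j$ for some $i\in I(t)$. The linear form $\varphi(\cdot,t)$ vanishes at $t$, and so
$$\varphi(\cdot,t)=\sum_{i\in I(t)}\lambda_i a_i . \tag{2}$$
For $i\in I(t)$, $i\ne j$, the edge from $t$ which leaves the facet $a_i=0$ stays in $E_j$. Its other end $v$ satisfies $\lambda_ia_i(v)=\varphi(v,t)<0$. Hence $\lambda_i<0$.

By (1) we have $\varphi(w_j,t)=0$ and $a_j(w_j)=0$. Substituting $w_j$ in (2) gives
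$$\sum_{i\in I(t),\ i\ne j}\lambda_i\,a_i(w_j)=0 .$$
By a), the numbers $a_i(w_j)$ in this sum are not all zero. Their coefficients have the same sign, so one of them is negative. By (1), this proves the claim.

We now repeat the procedure from $t$. Each round strictly lowers the least $r_i$ at the current vertex. At most $m$ indices have $r_i$ below the initial value of this minimum. So we stop after at most $m$ rounds. ∎

*Proof of Theorem 2, part 1), under (G).* Let $u$ and $v$ be vertices. We build a path from $u$ to $v$ in three parts.

1) By c) and d), Lemma 2 can be applied to $P$, then to the facet reached, and so on. At most $(n-2)m\Delta$ improving pivots lead from $u$ to a vertex $u'$ of a two-dimensional face $U$ which meets the axis.

2) Interchanging $c$ and $d$ reverses every pivot. Hence there is a two-dimensional face $V$ meeting the axis, with a vertex $v'$ from which at most $(n-2)m\Delta$ improving pivots lead to $v$.

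3) It remains to join $u'$ to $v'$. If $U=V$, this polygon has at most $m+2$ vertices, and by c) and Theorem 1 at most $m+1$ pivots suffice.

Suppose that $U\ne V$. The intersection $F$ of $P$ with the axis is a polytope of dimension $n-2$ with at most $m+n$ facets. By (G), a vertex of $F$ lies in exactly $n-2$ hyperplanes $a_i=0$, and an edge of $F$ in exactly $n-3$. The vertices of $F$ thus correspond to the two-dimensional faces of $P$ which meet the axis. Each edge of $F$ lies in a three-dimensional face of $P$ containing the two-dimensional faces of both its ends.

Any vertex of $F$ is the maximizer of a linear function which is constant on no edge. So the vertices corresponding to $U$ and $V$ are joined by at most $\Delta$ edges of $F$. We obtain a chain of at most $\Delta$ three-dimensional faces meeting the axis. The first contains $U$, the last contains $V$, and consecutive ones have a common vertex.

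Each face of the chain has at most $m+3$ facets, and therefore at most $2m+2$ vertices by Euler's formula. By c) and Theorem 1, any of its vertices can be reached from any other in at most $2m+1$ improving pivots. In either case, then, $(2m+1)\Delta$ pivots lead from $u'$ to $v'$.

Since $m\ge1$, the whole path has length at most
$$2(n-2)m\Delta+(2m+1)\Delta\le 2mn\Delta. \qquad ∎$$

*Removal of (G).* Add small generic constants to the facet inequalities of $P$. As is standard, this gives a simple polytope $P'$ with $m+n$ facets whose normal fan refines that of $P$. Each vertex $u'$ of $P'$ is close to a vertex $\rho(u')$ of $P$. The map $\rho$ is onto, and it sends adjacent vertices to adjacent or equal vertices.

A further small change of all coefficients, including those of $c$ and $d$, secures (G) without altering the combinatorial type of $P'$. If both changes are small enough, we remain in Case (2), and $\varphi(\rho(v'),\rho(u'))<0$ implies that $u'\to v'$ is not improving in the perturbed problem. Hence $\rho$ sends a path of improving pivots, after repetitions are deleted, to a path of admissible pivots which is no longer. This proves part 1) in general. ∎

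*Proof of Theorem 2, part 2).* Take a polytope $Q$, a linear function $f$ and a vertex $u$ which realize $\Delta(n-1,N-1)$. Then $\dim Q\ge1$. Let $t$ be the maximizing vertex. Choose a number $s<f(t)$ which exceeds the values of $f$ at all the other vertices.

Let $P$ be the pyramid over $Q$ with apex $a$, and define $c$ and $d$ by
$$p(x)=(1,f(x))\quad(x\in Q),\qquad p(a)=(-1,-s).$$
The origin is interior to the triangle $p(P)$. For vertices $v,v'$ of $Q$ we have
$$\varphi(v',v)=f(v')-f(v),\qquad \varphi(a,v)=f(v)-s .$$
So there are no ties, and the apex can be entered only from $t$. A shortest path of admissible pivots from $u$ to $t$ is therefore an increasing path in $Q$, and it has $\Delta(n-1,N-1)$ edges. ∎

## Simplex Criterion for Sets of Vertices

We turn to the general $\varphi$ of Theorem 3, and regard $P$ as a full-dimensional polytope in $\mathbb R^n$.

The weights in the next lemma are known. Up to constant factors, the $\alpha_u$ are the Wachspress coordinates of $x$, and the $\omega_{uv}$ are entries of the matrix of Lovász [9] and Izmestiev [6]; see Winter [12, Section 3]. A short proof is included.

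**Lemma 3:** For each interior point $x$ of $P$ there are numbers $\alpha_u>0$ on the vertices and $\omega_{uv}=\omega_{vu}>0$ on the edges such that, for every vertex $u$,
$$\alpha_u(x-u)=\sum_{v\text{ adjacent to }u}\omega_{uv}(v-u). \tag{3}$$

*Proof.* The function $e(\xi)=\exp\bigl(-\max_{y\in P}\xi\cdot(y-x)\bigr)$ decays exponentially, because $x$ is interior. Let $\Gamma_u$ be the normal cone at $u$. Its facets are the cones $\Gamma_u\cap\Gamma_v$ with $v$ adjacent to $u$, and their outer normals are $v-u$. Put
$$\alpha_u=\int_{\Gamma_u}e,\qquad \omega_{uv}=\frac1{|v-u|}\int_{\Gamma_u\cap\Gamma_v}e,$$
where the second integral is $(n-1)$-dimensional. On $\Gamma_u$ the gradient of $e$ is $(x-u)e$, so (3) is the divergence theorem for $\Gamma_u$. ∎

The function $\varphi(\cdot,u)$ is affine and vanishes at $u$. Hence (3) gives
$$\alpha_u\varphi(x,u)=\sum_v\omega_{uv}\varphi(v,u). \tag{4}$$
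For a non-empty set $H$ of vertices put
$$\alpha_H=\sum_{u\in H}\alpha_u,\qquad y_H(x)=\frac1{\alpha_H}\sum_{u\in H}\alpha_uu .$$
Add (3) and (4) over $u\in H$. The edges inside $H$ cancel, as they do for games in [2, Lemma 4.5]. We are left with
$$\alpha_H\bigl(x-y_H(x)\bigr)=\sum\omega_{uv}(v-u),\qquad \alpha_H\,\varphi(y_H(x),x)=\sum\omega_{uv}\varphi(u,v), \tag{5}$$
both sums running over the edges with $u\in H$ and $v\notin H$.

*Proof of Theorem 3, part 1).* By hypothesis, every term of the second sum in (5) is non-negative. Therefore
$$\max_{y\in\operatorname{conv}H}\varphi(y,x)\ge0$$
for every interior point $x$, and by continuity for every $x\in P$. The minimax theorem gives a single $y\in\operatorname{conv}H$ with $\varphi(y,x)\ge0$ for all $x\in P$. ∎

*Proof of Theorem 3, part 2).* Let $y$ be the given optimal point, and let $H$ be the set of vertices which can be reached from a given vertex by admissible pivots.

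On every edge with $u\in H$ and $v\notin H$ we have $\varphi(u,v)>0$. So there is a $\kappa>0$ with $\varphi(u,v)\ge\kappa|v-u|$ on all these edges. By (5) and the triangle inequality,
$$\varphi(y_H(x),x)\ge\kappa\,|x-y_H(x)| .$$
Let $x$ tend to $y$ along a sequence of interior points for which $y_H(x)$ converges, say to $y'\in\operatorname{conv}H$. As $y$ is optimal,
$$0\ge\varphi(y',y)\ge\kappa|y-y'| .$$
Thus $y\in\operatorname{conv}H$. Since $E$ is a face containing $y$, the set $H$ contains a vertex of $E$. If $E$ is a single vertex, the proof is complete.

Otherwise, the affine function $\varphi(y,\cdot)$ is non-negative on $E$ and vanishes at the relative interior point $y$. It therefore vanishes throughout $E$. Formula (4), applied to the polytope $E$ with $x=y$, becomes
$$\sum_v\omega_{uv}\varphi(v,u)=0\qquad\text{for every vertex }u\text{ of }E .$$
This says that the positive numbers $\omega_{uv}\varphi(v,u)$ on the improving pivots of $E$ form a circulation. Every arc carrying a positive circulation lies on a directed cycle. Ties are admissible in both directions and the graph of $E$ is connected, so $H$ contains all the vertices of $E$.

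Finally, an optimal point exists by part 1), and every component which no arc leaves contains the vertices of its face $E$. Hence there is only one such component. ∎

**Example 1.** Consider
$$\frac{4x_2+2x_3-3}{4x_1+x_3-3}\qquad\text{on}\qquad 0\le x_1,x_2,x_3\le1 .$$
The axis passes through the bottom and the top of the cube, and we are in Case (2). On both of these squares the improving pivots run
$$(x_1,x_2)=00\to10\to11\to01\to00.$$
The vertical edges improve upwards when $x_1=1$ and downwards when $x_1=0$. The pivot $100\to101$ lies on the cycle
$$000\to100\to101\to111\to011\to001\to000,$$
at whose vertices the fraction takes the values
$$1,\ \ -3,\ \ -\tfrac12,\ \ \tfrac32,\ \ -\tfrac32,\ \ \tfrac12,\ \ 1 .$$
Along the cycle the fraction increases throughout, except for two jumps from $+\infty$ to $-\infty$.

For the fraction $(2x_2-1)/(2x_1-1)$ on the same cube, all vertical edges are ties. So "admissible" cannot be replaced by "improving" in the statements about reaching vertices.

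**Example 2.** Let $P$ be the polytope of doubly stochastic matrices, whose vertices assign objects to persons. Let $s_i(j,k)$ be $1$, $-1$ or $0$ according as person $i$ prefers $j$ to $k$, prefers $k$ to $j$, or is indifferent. Put
$$\varphi(Y,X)=\sum_{i,j,k}s_i(j,k)\,y_{ij}\,x_{ik}.$$
A pivot is an exchange of objects along one cycle of persons. It is improving when more of them gain than lose. The optimal points are the popular mixed assignments of Kavitha, Mestre and Nasre [8].

By Theorem 3, from any starting assignment, some lottery over the assignments reachable by improving exchanges is popular. Moreover, every assignment used by a popular lottery can be reached by exchanges in which the losers never outnumber the gainers.
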